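# Pathwise stability of constrained stochastic optimal controls, and when it implies optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex optimal control problems with random coefficients, additive noise, a given initial state, a free endpoint and mixed control-state constraints. The controls are adapted to an arbitrary filtration. Linear independence of the almost active constraints and mean-square coercivity imply that local solutions and multipliers are Lipschitz functions of the parameter, uniformly in time and in the scenario, with constants independent of the filtration. They are also Bouligand differentiable in $L^s$ for $2\le s<\infty$. At a locally optimal extremal, both conditions are necessary for stability under additive perturbations of the optimality system. If the filtration is diffuse, for instance if it carries a Brownian motion, optimality need not be assumed: every stable extremal satisfying the weak Legendre–Clebsch condition is a strict local minimizer in $L^\infty$. This implication fails for every other filtration.

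## 1. Introduction

We call a solution of an optimization problem stable if it survives small changes of the data and depends on them in a Lipschitz way. Sensitivity refers to the derivative of this dependence. Under inequality constraints, the usual approach to both is Robinson's strong regularity [14].

For mathematical programs, strong regularity is equivalent to the Aubin property [9] (see [12] for nonpolyhedral constraints). At a local minimizer it amounts to linear independence together with the strong second order condition [3, 9]. For deterministic optimal control, sufficient conditions of stability in $L^\infty$ were found in [7] and shown to be necessary in [8]. Malanowski [13] gave the complete picture for mixed control-state constraints, including Bouligand differentiability.

Two features of [13] are the starting point of this paper. The first is compactness. Coercivity holds in $L^2$, whereas the problem is smooth in $L^\infty$, and the two norms are linked by a Sobolev embedding and the Fredholm alternative [13, Lemmas 5.2 and 9.7]. The second is that the proof of necessity assumes the stationary points to be minimizers. Some such assumption is unavoidable there, since a nondegenerate saddle point is as stable as a minimum.

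If the data are random and the control reacts to incoming information, compactness is lost. The state equation has no smoothing effect in the variable $\omega$, and a mean-square estimate says little about a rare scenario. On a finite scenario tree, comparing norms gives constants which blow up with the size of the tree.

The stochastic theory has therefore taken other directions, such as second order necessary conditions [2, 10], sensitivity of the optimal value [1], and unconstrained uniformly convex linear-quadratic problems [16]. The work closest to ours is that of Gobet and Grangereau [11], who analyze Newton's method in a space of bounded processes for unconstrained convex problems. We know of no counterpart of the characterization in [13].

The purpose of this paper is to prove such a counterpart, and to show that under uncertainty the second feature disappears too. We obtain three results.

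1. For every filtration, linear independence and mean-square coercivity imply Lipschitz stability in $L^\infty([0,1]\times\Omega)$, local optimality, and Bouligand differentiability in $L^s$, $2\le s<\infty$. The constants do not depend on the filtration.
2. At a locally optimal extremal these conditions are necessary for stability under additive perturbations. They follow from the Aubin property alone, or from an a priori Hölder estimate with exponent above $1/2$.
3. If the filtration is *diffuse*, meaning that information branches finely on every time interval, then a stable extremal satisfying the weak Legendre–Clebsch condition is automatically a strict local minimizer. No other filtration has this property.

The third result can be seen in an example. For $\dot x=u$, $x(0)=0$ and the cost $\mathbb E[\frac12\int_0^1u^2dt-x(1)^2]$, the control $u=0$ is a saddle point. The perturbed optimality condition is $u-2X=e$, where $X(t)$ is the conditional expectation of $x(1)$ at time $t$. Integration gives
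$$\int_0^1e\,dt=-X(0)+\int_0^1(2t-1)\,dX(t).$$
Without uncertainty $X$ is constant and the saddle is stable. Information arriving near the conjugate time $t=1/2$ destroys the stability. Note that no noise acts on the state, so the mechanism differs from the uniqueness produced by nondegenerate diffusion [4].

The model has two restrictions. Noise may enter the coefficients and may be added to the state, but it may not multiply the state or the control; Section 8 shows that the first result would otherwise fail. Also, we treat initial conditions only, and not the two-point boundary conditions of [13].

Sections 2 and 3 contain the problem and the assumptions. The basic pathwise estimate is proved in Section 4 and applied to the nonlinear problem in Section 5. Section 6 deals with necessity and Section 7 with diffuse filtrations. The principal theorem is stated in Section 8.

*Notation.* $(\Omega,(\mathfrak F_t)_{t\in[0,1]},\mathbb P)$ is a filtered probability space satisfying the usual conditions, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathfrak F_t]$. Conditional expectations of processes are taken in progressive versions. "A.e." refers to $dt\otimes\mathbb P$. The space $L^s$ consists of the progressive vector-valued processes that are $s$-integrable for this measure. Its norm is $\|\cdot\|_s$, and $(z,z')=\mathbb E\int_0^1\langle z,z'\rangle dt$. Closed balls $\mathcal B_r$ and local minimizers are understood in the norm $\|\cdot\|_\infty$. Minima of vectors are taken componentwise.

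The generic constant $c$ depends only on the dimensions and on the constants in the hypotheses in force, and never on the filtration.

## 2. Problem formulation and optimality system

Let $\xi$ be an adapted càdlàg process in $\mathbb R^n$, representing the initial state and the additive noise. A parameter $h=(h^{\rm in},h^{\rm run},h^{\rm end})$ consists of a bounded $\mathfrak F_0$-measurable vector, a process in $L^\infty$ and a bounded $\mathfrak F_1$-measurable vector. The sum of their $L^s$-norms is denoted by $\|h\|_s$. Consider the following problem.

$(\mathrm O)_h$ Minimize, over progressive controls $u$ with values in $\mathbb R^m$,
$$F(u,h)=\mathbb E\Big[\int_0^1\varphi(x,u,h^{\rm run})\,dt+\psi(x(1),h^{\rm end})\Big]$$
subject to
$$x(t)=\xi(t)+h^{\rm in}+\int_0^tf(x,u,h^{\rm run})\,d\tau,\tag{2.1}$$
$$\theta(x,u,h^{\rm run})\le0\quad\text{a.e.}\tag{2.2}$$

Here $\theta$ takes values in $\mathbb R^l$. The functions $\varphi,f,\theta$ also depend progressively on $(t,\omega)$, and $\psi$ depends $\mathfrak F_1$-measurably on $\omega$. We write $\theta[u]$ for the left-hand side of (2.2).

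Let $\mathcal H=\varphi+\langle p,f\rangle+\langle\nu,\theta\rangle$. The optimality system with perturbation $\delta=(e,d)\in L^\infty$ consists of (2.1) and
$$p(t)=\mathbb E_t\Big[D_x\psi+\int_t^1D_x\mathcal H\,d\tau\Big],\tag{2.3}$$
$$D_u\mathcal H=e,\qquad\min\{d-\theta,\nu\}=0.\tag{2.4}$$
The perturbation corresponds to subtracting $(e,u)$ from the cost and replacing (2.2) by $\theta\le d$. We make two standing assumptions.

(I) For $h=0$, $\delta=0$ the optimality system has a progressive solution $(x_0,u_0,p_0,\nu_0)$, called the *reference extremal*. With the subscript $0$ denoting evaluation along it, $p_0,\nu_0,\varphi_0,D\varphi_0,\psi_0,D\psi_0$ are integrable.

(II) The data are of class $C^2$ on balls of a fixed radius around $(x_0(t),u_0(t),0)$ and $(x_0(1),0)$, respectively. On these balls $Df$ and $D\theta$ are bounded, and the second derivatives in $(x,u,h)$ of $f,\theta,\psi$ and $\varphi+\langle p_0,f\rangle+\langle\nu_0,\theta\rangle$ are bounded and Lipschitz. All bounds are uniform in $(t,\omega)$.

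The reference extremal is not assumed to be optimal or bounded. Put
$$A=D_xf_0,\quad B=D_uf_0,\quad\Upsilon=D_x\theta_0,\quad\Theta=D_u\theta_0,\quad G=D^2_{xx}\psi_0,$$
and let $Q_{11},Q_{12},Q_{21},Q_{22}$ be the blocks of the Hessian of $\mathcal H$ in $(x,u)$ at the reference extremal.

The following property will take the place of compactness.

**Definition 2.1.** A symmetric operator $T$ on $L^2$ is *of class $\mathcal K$*, with constant $\kappa$, if $T=M+K$, where $M$ is multiplication by a progressive symmetric matrix with $|M|\le\kappa$, and
$$|Kz(t)|\le\kappa\,\mathbb E_t\int_0^1|z(\tau)|\,d\tau\quad\text{a.e.}\tag{2.5}$$
We call $M$ the *pointwise part* of $T$, and set $\gamma(T)=\inf\{(z,Tz):\|z\|_2=1\}$.

By Jensen's inequality such an operator is bounded in every $L^s$. If $z$ vanishes outside a time interval of length $\varepsilon$, then
$$\|Kz\|_\infty\le\kappa\varepsilon\|z\|_\infty,\qquad\|Kz\|_2\le\kappa\sqrt\varepsilon\,\|z\|_2.\tag{2.6}$$
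Testing $T$ with constant vectors on progressive subsets of short time intervals, we obtain
$$M\ge\gamma(T)\quad\text{a.e.}\tag{2.7}$$
If $\Gamma\in\mathfrak F_t$, then by (2.5) the process $K(1_\Gamma z)$ vanishes outside $\Gamma$ after time $t$, provided $z$ vanishes before $t$. The same holds for the complement of $\Gamma$. Hence
$$T(1_\Gamma z)=1_\Gamma Tz\ \text{ on }[t,1]\qquad\text{if }z=0\text{ on }[0,t).\tag{2.8}$$

Let $\zeta=(u,\nu)$. For $\zeta-\zeta_0$ and $h$ small in $L^\infty$, equations (2.1) and (2.3) determine $x$ and $p$. We may thus define $\Phi(\zeta,h)=(D_u\mathcal H,\theta)$ and regard (2.4) as a system for $\zeta$ alone.

**Lemma 2.2.** *Near $(\zeta_0,0)$, the mapping $\Phi-\Phi(\zeta_0,0)$ is of class $C^1$ with values in $L^\infty$. For every $s\in[1,\infty]$ its derivative is bounded in $L^s$, and*
$$\|D\Phi(\zeta,h)-D\Phi(\zeta',h')\|_{L^s\to L^s}\le c(\|\zeta-\zeta'\|_\infty+\|h-h'\|_\infty).\tag{2.9}$$
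*The operator $\mathcal A=D_\zeta\Phi(\zeta_0,0)$ is of class $\mathcal K$, with pointwise part $(v,\mu)\mapsto(Q_{22}v+\Theta^*\mu,\Theta v)$. It has the form $\mathcal A(v,\mu)=(Qv+C^*\mu,Cv)$, where*
$$\dot y=Ay+Bv,\quad y(0)=0,\qquad Cv=\Upsilon y+\Theta v,$$
$$(v,Qv)=\mathbb E\Big[\int_0^1\big(\langle y,Q_{11}y\rangle+2\langle y,Q_{12}v\rangle+\langle v,Q_{22}v\rangle\big)dt+\langle y(1),Gy(1)\rangle\Big].$$

*Proof.* The increments $x-x_0$ and $p-p_0$ solve a forward and a backward Volterra equation. By (II), these equations are of class $C^{1,1}$ in spaces of bounded processes, and they are contractions for exponentially weighted supremum norms. The implicit function theorem gives differentiability.

For $z=(v,\mu)$, the derivative of $x$ is $y$ and that of $p$ is $\mathbb E_t\chi(t)$, where $\chi$ solves, path by path,
$$-\dot\chi=A^*\chi+Q_{11}y+Q_{12}v+\Upsilon^*\mu,\qquad\chi(1)=Gy(1).$$
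Hence $\mathcal Az$ is the sum of the stated pointwise part and $(Q_{21}y+B^*\mathbb E_t\chi,\Upsilon y)$. Gronwall's lemma gives $|y|+|\chi|\le c\int_0^1|z|\,dt$, which proves (2.5). Integration of $\frac d{dt}\langle y',\chi\rangle$, where $y'$ corresponds to a second control $v'$, gives symmetry and the formula for $Q$.

At other points $D\Phi$ is given by the same equations, with extra terms linear in the increment of $h$. Their coefficients are Lipschitz functions of $(\zeta,h)$ in $L^\infty$. Gronwall's lemma and Jensen's inequality then give (2.9). ∎

Let $\mathcal N(z,h)=\Phi(\zeta_0+z,h)-\Phi(\zeta_0,0)-\mathcal Az$. For arguments of norm at most $r$, (2.9) yields
$$\begin{aligned}\|\mathcal N(z,h)-\mathcal N(z',h')\|_s&\le cr\|z-z'\|_s+c\|h-h'\|_s,\\ \|\mathcal N(z,h)-D_h\Phi(\zeta_0,0)h\|_\infty&\le c(\|z\|_\infty+\|h\|_\infty)^2.\end{aligned}\tag{2.10}$$
The same integration by parts shows that $D_u\mathcal H$ is the gradient in $u$ of the Lagrangian $\mathcal L(u,\nu,h)=F(u,h)+(\nu,\theta[u]-\theta_0)$. Therefore, if all arguments lie within distance $r$ of the reference point,
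$$\begin{aligned}\big|\mathcal L(u+w,\nu,h)-\mathcal L(u,\nu,h)-(D_u\mathcal H,w)-\tfrac12(w,Qw)\big|&\le cr\|w\|_2^2,\\ \|\theta[u+w]-\theta[u]-Cw\|_2&\le cr\|w\|_2.\end{aligned}\tag{2.11}$$

*Bibliographical note.* The need to work with bounded processes in order to get a regular second derivative is discussed in [11].

## 3. Constraint qualification and coercivity

An *index set* is a progressive family $S(t,\omega)\subset\{1,\dots,l\}$. We write $1_S$ for the corresponding coordinate projection. The sets of almost active and of strongly active constraints are
$$I_\alpha=\{i:\theta_0^i\ge-\alpha\},\qquad J_\alpha=\{i:\nu_0^i>\alpha\}.$$
We shall use two conditions.

(A1) (*Linear independence*) There are $\alpha,\beta>0$ such that, a.e., $|\Theta^*\mu|\ge\beta|\mu|$ for all $\mu\in\mathbb R^l$ supported in $I_\alpha$.

(A2) (*Coercivity*) There are $\alpha,\gamma>0$ such that $(v,Qv)\ge\gamma\|v\|_2^2$ for all $v\in L^2$ with $1_{J_\alpha}Cv=0$.

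Both remain true when $\alpha$ decreases, so we use a common $\alpha$ and write $I=I_\alpha$, $J=J_\alpha$.

Under (A1), the pseudoinverse $\Theta^+$ of $1_I\Theta$ is bounded by $1/\beta$. Given $g\in L^2$, let $Rg$ be the control produced by the feedback $v=\Theta^+(g-\Upsilon y)$ in the equation $\dot y=Ay+Bv$, $y(0)=0$. Then
$$1_ICRg=1_Ig,\qquad|Rg(t)|\le c\Big(|g(t)|+\int_0^t|g|\,d\tau\Big).\tag{3.1}$$
The operator $C$ satisfies a pathwise bound of the same form. Consequently, if $T$ is of class $\mathcal K$ with pointwise part $M$, then
$$T_{S,k}:=T+kC^*1_SC$$
is of class $\mathcal K$, with pointwise part $M+k\Theta^*1_S\Theta$.

**Lemma 3.1.** *Assume (A1). Let $S\subset I$, let $T$ be of class $\mathcal K$, and suppose that $T\ge\gamma\ge0$ on $\ker1_SC$. Then for each $\eta>0$ we have $\gamma(T_{S,k})\ge\gamma-\eta$ whenever $k\ge c/\eta$.*

*Proof.* By (3.1), $v-R1_SCv\in\ker1_SC$ for every $v$. Hence $(v,Tv)-\gamma\|v\|_2^2\ge-c\|v\|_2\|1_SCv\|_2$. Young's inequality completes the proof. ∎

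*Bibliographical note.* If $\Omega$ is a point, (A1) and (A2) are the conditions (A1) and (A3) of [13]. The rank and controllability assumptions made there hold automatically for an initial value problem satisfying (A1).

## 4. Pathwise stability for the accessory problem

For $\delta\in L^2$ put
$$\delta^\sharp(t)=|\delta(t)|+\Big(\mathbb E_t\int_t^1|\delta|^2d\tau\Big)^{1/2}.$$
By Jensen's inequality, $\|\delta^\sharp\|_s\le2\|\delta\|_s$ for $s\in[2,\infty]$. The next lemma turns mean-square coercivity into an estimate along each scenario.

**Lemma 4.1.** *Assume (A1). Let $S\subset I$, let $T$ be of class $\mathcal K$, and suppose that $T\ge\gamma>0$ on $\ker1_SC$. Let $z=(v,\mu)$ and $\delta=(e,d)$ belong to $L^2$, put $g=Cv-d$, and suppose that a.e.*
$$Tv+C^*\mu=e,\qquad\mu=1_I\mu,\qquad1_Sg=0,\qquad\langle\mu,g\rangle\ge0.\tag{4.1}$$
*Then*
$$|z(t)|\le c\Big(\delta^\sharp(t)+\int_0^t\delta^\sharp\,d\tau\Big)\quad\text{a.e.}\tag{4.2}$$
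*In particular, $\|z\|_s\le c\|\delta\|_s$ for all $s\in[2,\infty]$.*

*Proof.* Fix $k$ with $\gamma(T_{S,k})\ge\gamma/2$, and let $V(t)=\int_0^t|z|\,d\tau$.

We first estimate the future in terms of the past. Fix $t$ and $\Gamma\in\mathfrak F_t$. Put $D=[t,1]\times\Gamma$ and $(\hat v,\hat\mu)=1_Dz$. The operator $(v,\mu)\mapsto(Tv+C^*\mu,Cv)$ is of class $\mathcal K$. By (2.5), the part of $z$ before time $t$ contributes at most $cV(t)$ to its values on $D$. By (2.8), the part of $z$ after time $t$ and outside $\Gamma$ contributes nothing. Hence, on $D$,
$$T\hat v+C^*\hat\mu=\hat e,\qquad C\hat v=g+\hat d,\qquad|\hat e|+|\hat d|\le c(|\delta|+V(t)).$$
Extend $\hat e,\hat d$ by zero and let $\Delta=\|\hat e\|_2+\|\hat d\|_2$. Both $C\hat v$ and $R\hat\mu$ vanish outside $D$. Therefore
$$\|\hat\mu\|_2^2=(C^*\hat\mu,R\hat\mu)=(\hat e-T\hat v,R\hat\mu),$$
so that $\|\hat\mu\|_2\le c(\Delta+\|\hat v\|_2)$. Using (4.1), we obtain
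$$\frac\gamma2\|\hat v\|_2^2\le(\hat v,T_{S,k}\hat v)=(\hat v,\hat e)-(\hat\mu,g+\hat d)+k\|1_S\hat d\|_2^2\le c\Delta(\Delta+\|\hat v\|_2).$$
Thus $\|1_Dz\|_2\le c\Delta$. Since $\Gamma\in\mathfrak F_t$ is arbitrary,
$$\mathbb E_t\int_t^1|z|^2d\tau\le c\Big(\mathbb E_t\int_t^1|\delta|^2d\tau+V(t)^2\Big).\tag{4.3}$$
This holds almost surely for each $t$, and hence a.e.

Next we estimate $z(t)$ itself. Let $M$ be the pointwise part of $T$. By (2.5),
$$Mv+\Theta^*\mu=\tilde e,\qquad\Theta v=g+\tilde d,\qquad|\tilde e|+|\tilde d|\le c\Big(|\delta(t)|+\mathbb E_t\int_0^1|z|\,d\tau\Big).$$
Condition (A1) gives $|\mu|\le c(|\tilde e|+|v|)$. By (2.7), $M+k\Theta^*1_S\Theta\ge\gamma/2$, and so
$$\tfrac\gamma2|v|^2\le\langle v,\tilde e\rangle-\langle\mu,\tilde d\rangle+k|\tilde d|^2.$$
It follows that $|z|\le c(|\tilde e|+|\tilde d|)$. Together with (4.3), this gives
$$\dot V(t)=|z(t)|\le c\big(\delta^\sharp(t)+V(t)\big)\quad\text{a.e.}$$
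Gronwall's lemma, applied along each path, yields (4.2). ∎

We now consider accessory systems of the form
$$Qv+C^*\mu=e,\qquad\min\{a+d-Cv,\ b+\mu\}=0.\tag{4.4}$$
Here $a,b$ are progressive with values in $[0,\infty]^l$, their finite values are bounded, and
$$\min\{a,b\}=0,\qquad a^i=\infty\ \text{ for }i\notin I,\qquad b^i=\infty\ \text{ for }i\in J.\tag{4.5}$$
Thus $a^i=\infty$ imposes $\mu^i=0$, while $b^i=\infty$ imposes $(Cv)^i=d^i$.

**Proposition 4.2.** *If (A1) and (A2) hold, then (4.4) has a unique solution $Z(\delta)\in L^2$ for each $\delta\in L^2$. Moreover $Z(0)=0$, and*
$$\|Z(\delta)-Z(\delta')\|_s\le c\|\delta-\delta'\|_s,\qquad s\in[2,\infty].\tag{4.6}$$

*Proof.* The complementarity relation in (4.4) is monotone between $\mu$ and $Cv-d$. Hence the difference of two solutions satisfies (4.1) with $T=Q$ and $S=J$. This proves uniqueness and (4.6). Clearly $z=0$ is a solution for $\delta=0$.

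To prove existence, let $\tilde b$ be $b$ with its infinite entries replaced by zero. Minimize $\frac12(v,Qv)-(e+C^*\tilde b,v)$ over $v\in L^2$, subject to $Cv-d\le a$, with equality where $b^i=\infty$. The feasible set is closed and convex, contains $Rd$, and lies in a translate of $\ker1_JC$. By (A2) there is a minimizer $v$.

The gradient $w=Qv-e-C^*\tilde b$ annihilates $\ker1_IC$. By (3.1), $w=-C^*\tilde\mu$ with $\tilde\mu=-1_IR^*w$. Comparison with the feasible controls $v+Rg$ shows that $\tilde\mu$ is a.e. normal to the constraint set at $Cv-d$. Hence $(v,\tilde\mu-\tilde b)$ solves (4.4). ∎

*Bibliographical note.* Treating the strongly active constraints as equalities and dropping the inactive ones follows [7, 13]. Localization to events of $\mathfrak F_t$ is familiar from stochastic linear-quadratic theory; see [16].

## 5. Stability and differentiability for the nonlinear problem

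**Theorem 5.1.** *If (A1) and (A2) hold, there are $r,r',c>0$, independent of the filtration, with the following properties. For $\|h\|_\infty+\|\delta\|_\infty\le r'$, system (2.4) has exactly one solution $\zeta_{h,\delta}$ in $\mathcal B_r(\zeta_0)$, and*
$$\|\zeta_{h,\delta}-\zeta_{h',\delta'}\|_s\le c(\|h-h'\|_s+\|\delta-\delta'\|_s),\qquad s\in[2,\infty].\tag{5.1}$$
*Writing $\zeta_{h,0}=(u_h,\nu_h)$, we have*
$$F(u,h)\ge F(u_h,h)+\frac\gamma8\|u-u_h\|_2^2\tag{5.2}$$
*for every $u\in\mathcal B_r(u_0)$ feasible for $(\mathrm O)_h$.*

*Proof.* Let $Z$ be the solution mapping of (4.4) for
$$a^i=\begin{cases}-\theta_0^i,&i\in I,\\ \infty,&i\notin I,\end{cases}\qquad b^i=\begin{cases}\infty,&i\in J,\\ \nu_0^i,&i\notin J.\end{cases}\tag{5.3}$$
Suppose that $z=\zeta-\zeta_0$, $h$ and $\delta$ have norm at most $r$, with $r$ small. Then $\nu^i\ge\alpha/2$ for $i\in J$, and $d^i-\theta^i>0$ for $i\notin I$. So (2.4) is equivalent to
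$$z=Z(\delta-\mathcal N(z,h)).\tag{5.4}$$
By (2.10) and (4.6), for small $r$ the right-hand side is Lipschitz in $z$ with constant $1/2$ in every $L^s$, $s\ge2$. It maps $\mathcal B_r(0)$ into itself if $r'/r$ is small. This proves existence, uniqueness and (5.1).

Let $u\in\mathcal B_r(u_0)$ be feasible and put $w=u-u_h$. Complementarity and (2.11) give
$$F(u,h)-F(u_h,h)\ge\tfrac12(w,Qw)-cr\|w\|_2^2-(\nu_h,\theta[u]).$$
Fix $k$ with $\gamma(Q_{J,k})\ge\gamma/2$. Since $1_J\theta[u_h]=0$, we have $|1_J\theta[u]|\le cr$. Hence, for small $r$,
$$-(\nu_h,\theta[u])\ge\frac\alpha2\|1_J\theta[u]\|_1\ge k\|1_J\theta[u]\|_2^2\ge\frac k2\|1_JCw\|_2^2-cr^2\|w\|_2^2.$$
Thus $F(u,h)-F(u_h,h)\ge(\gamma/4-cr)\|w\|_2^2$, which gives (5.2) for small $r$. ∎

To describe the derivative, let $Z'(\delta)$ be the solution of
$$Qv+C^*\mu=e,\qquad\begin{cases}(Cv)^i=d^i&\text{where }\nu_0^i>0,\\ \min\{(d-Cv)^i,\mu^i\}=0&\text{where }\nu_0^i=\theta_0^i=0,\\ \mu^i=0&\text{where }\theta_0^i<0.\end{cases}\tag{5.5}$$
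This is a system of the form (4.4), and $Z'$ is positively homogeneous. Let $\varpi(\tau)$ be the measure of the set where $0<\nu_0^i\le\tau$ or $0<-\theta_0^i\le\tau$ for some $i$. Then $\varpi(\tau)\to0$ as $\tau\to0$.

**Theorem 5.2.** *If (A1) and (A2) hold, then for $s\in[2,\infty)$ and $\|h\|_\infty\le r'$,*
$$\big\|\zeta_{h,0}-\zeta_0-Z'(-D_h\Phi(\zeta_0,0)h)\big\|_s\le c\|h\|_\infty\big(\|h\|_\infty+\varpi(c\|h\|_\infty)^{1/s}\big).$$
*Thus $h\mapsto\zeta_{h,0}-\zeta_0$ is Bouligand differentiable at $0$ as a mapping into $L^s$.*

*Proof.* By (5.4), (5.1) and (2.10), it suffices to compare $Z(\delta)$ with $(v,\mu)=Z'(\delta)$. Put $g=Cv-d$. By (4.6), $|g|$ and $|\mu|$ are at most $\tau:=c\|\delta\|_\infty$. Hence $(v,\mu)$ satisfies the complementarity relation (4.4) with the data (5.3), except possibly where $0<a^i\le\tau$ or $0<b^i\le\tau$.

In the first case $\mu^i=0$, and we replace $d^i$ by $d^i+g^i$. In the second case $g^i=0$; we replace $\mu^i$ by zero and change $e$ so that the first equation remains true. We get an exact solution of (4.4). The solution and the perturbation have been changed by at most $c\tau\varpi(\tau)^{1/s}$ in $L^s$. By (4.6), $\|Z(\delta)-Z'(\delta)\|_s\le c\tau\varpi(\tau)^{1/s}$. ∎

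*Bibliographical note.* The fixed point argument is Robinson's [14]. Isolating the set where complementarity is nearly degenerate is the idea of [13, Section 6].

## 6. Necessary conditions of stability

Let $h=0$, and let $\Sigma(\delta)$ be the set of solutions of (2.4) in the domain of $\Phi$. We compare three notions of stability.

(S1) (*Strong regularity*) For some $\rho>0$ and all small $\delta$, the set $\Sigma(\delta)\cap\mathcal B_\rho(\zeta_0)$ is a single point, which is Lipschitz in $\delta$ in the norm $\|\cdot\|_\infty$.

(S2) (*Aubin property*) There are $\rho,L_0>0$ such that, for $\delta,\delta'\in\mathcal B_\rho(0)$ and $\zeta\in\Sigma(\delta)\cap\mathcal B_\rho(\zeta_0)$, some $\zeta'\in\Sigma(\delta')$ satisfies $\|\zeta-\zeta'\|_\infty\le L_0\|\delta-\delta'\|_\infty$.

(S3) (*A priori estimate*) There are $\rho,L_0>0$ and $\vartheta\in(1/2,1]$ such that $\|\zeta-\zeta'\|_\infty\le L_0\|\delta-\delta'\|_\infty^\vartheta$ whenever $\delta,\delta'\in\mathcal B_\rho(0)$ and $\zeta\in\Sigma(\delta)$, $\zeta'\in\Sigma(\delta')$ lie in $\mathcal B_\rho(\zeta_0)$.

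Property (S1) implies the other two. Note that (S2) does not assert uniqueness and (S3) does not assert existence. *In this section we assume (S2) or (S3).*

For index sets $J_\alpha\subset S\subset S'\subset I_\alpha$, consider the positively homogeneous system
$$Qv+C^*\mu=e,\qquad\begin{cases}(Cv)^i=d^i,&i\in S,\\ \min\{(d-Cv)^i,\mu^i\}=0,&i\in S'\setminus S,\\ \mu^i=0,&i\notin S'.\end{cases}\tag{6.1}$$

**Lemma 6.1.** *There are $\alpha,L>0$ such that the following holds for all such $S,S'$.*

(a) *Under (S2), for each $\delta\in L^\infty$ system (6.1) has a solution with $\|z\|_\infty\le L\|\delta\|_\infty$.*

(b) *Under (S3), if $z,z'$ solve (6.1) for $\delta,\delta'$ and $\|z\|_\infty,\|z'\|_\infty\le\|z-z'\|_\infty=1$, then $\|\delta-\delta'\|_\infty\ge1/L$. Here $\alpha,L$ depend only on the dimensions and the constants in (II) and (S3).*

*Proof.* Let $\mathcal G(z)$ be the set of all $\delta$ for which
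$$Qv+C^*\mu=e,\qquad\min\{d-\theta_0-Cv,\ \nu_0+\mu\}=0.$$
Its graph is closed, and $\zeta_0+z\in\Sigma(\delta)$ means that $\delta\in\mathcal G(z)+\mathcal N(z,0)$. Define $\hat z=(0,\hat\mu)$ and $\hat\delta=(C^*\hat\mu,\hat d)$ by
$$\hat\mu^i=\begin{cases}\alpha,&i\in S,\\ -\nu_0^i,&i\notin S,\end{cases}\qquad\hat d^i=\begin{cases}\theta_0^i,&i\in S',\\ \alpha,&i\notin S'.\end{cases}$$
Both have norm at most $c\alpha$. At this point the multipliers in $S$ and the slacks outside $S'$ are at least $\alpha$, and all other multipliers and slacks vanish. Hence there is $c_0>0$ such that, for $\|z\|_\infty,\|\delta\|_\infty\le c_0\alpha$,
$$\hat\delta+\delta\in\mathcal G(\hat z+z)\iff z\text{ solves (6.1) for }\delta.\tag{6.2}$$

(a) We use the inverse mapping theorem of [6]. It states that if a set-valued mapping between Banach spaces has locally closed graph, then the Aubin property of its inverse is unaffected by adding a $C^1$ mapping that vanishes, with its derivative, at the reference point. So $\mathcal G^{-1}$ has the Aubin property at $(0,0)$. For small $\alpha$ we may apply it at $(\hat\delta,\hat z)$. By (6.2), assertion (a) holds for small $\delta$, and by homogeneity for all $\delta$.

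(b) Truncating the components of $d,d'$ at $\pm\|C\|_{L^\infty\to L^\infty}$ preserves (6.1) and does not increase $\|\delta-\delta'\|_\infty$. So we may assume that $\|\delta\|_\infty,\|\delta'\|_\infty\le c$. Let $\tau=c_1\alpha$, with $c_1$ so small that (6.2) applies to $\tau(z,\delta)$ and $\tau(z',\delta')$. Then
$$\zeta_0+\hat z+\tau z\in\Sigma\big(\hat\delta+\tau\delta+\mathcal N(\hat z+\tau z,0)\big),$$
and likewise for $z'$. For small $\alpha$, (S3) and (2.10) give
$$(c_1\alpha/L_0)^{1/\vartheta}\le c_1\alpha\|\delta-\delta'\|_\infty+c\alpha^2.$$
Since $1/\vartheta<2$, we can fix $\alpha$ so that the last term is at most half of the left-hand side. ∎

Fix these $\alpha$ and $L$, and put $\lambda=1/(2L)$. Let $s=1$ in case (S2) and $s=\infty$ in case (S3). For $z=(v,\mu)$ with $\mu=1_S\mu$, write
$$\mathcal A_Sz=(Qv+C^*\mu,1_SCv),\qquad M_Sz=(Q_{22}v+\Theta^*\mu,1_S\Theta v).$$
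Let $M_{S,k}=Q_{22}+k\Theta^*1_S\Theta$ be the pointwise part of $Q_{S,k}$.

**Lemma 6.2.** *Condition (A1) holds. For every index set $S$ with $J\subset S\subset I$, the matrix $M_S$ is a.e. invertible. Moreover, for $k\ge2L$,*
$$\|Q_{S,k}v\|_s\ge\lambda\|v\|_s\quad(v\in L^\infty),\qquad|M_{S,k}\eta|\ge\lambda|\eta|\quad(\eta\in\mathbb R^m)\ \text{ a.e.}\tag{6.3}$$

*Proof.* We first show that
$$\|z\|_s\le L\|\mathcal A_Sz\|_s\quad\text{for bounded }z\text{ with }\mu=1_S\mu.\tag{6.4}$$
For $s=\infty$ this is Lemma 6.1(b) with $S'=S$ and $z'=0$. For $s=1$, use Lemma 6.1(a) to solve $\mathcal A_S\tilde z=z/|z|$, where $0/0=0$, with $\|\tilde z\|_\infty\le L$. By symmetry, $\|z\|_1=(\tilde z,\mathcal A_Sz)\le L\|\mathcal A_Sz\|_1$.

Next we show that $|\eta|\le L|M_S\eta|$ for all $\eta\in\mathbb R^m\times\mathbb R^S$, a.e. Otherwise there are a fixed unit vector $\eta$, a number $\varepsilon_0>0$ and a progressive set $D$ of positive measure on which $S$ is constant and $|M_S\eta|\le1/L-\varepsilon_0$. Divide $[0,1]$ into $N$ equal intervals, and let $z_j$ be the restriction of $\eta1_D$ to the $j$th one. By (2.6),
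$$\|(\mathcal A_S-M_S)z_j\|_\infty\le c/N.$$
If $s=\infty$, any nonzero $z_j$ violates (6.4) for large $N$. If $s=1$, averaging over all choices of signs produces $z=\sum\pm z_j$ with $\|(\mathcal A_S-M_S)z\|_2^2\le c/N$. Since $|z|=1_D$, this again violates (6.4).

Taking $S=I$ and $\eta=(0,\mu)$, we get (A1). Finally, for $\mu=k1_SCv$ we have $\mathcal A_S(v,\mu)=(Q_{S,k}v,\mu/k)$. So (6.4) gives $\|z\|_s\le L\|Q_{S,k}v\|_s+\frac12\|z\|_s$, which is the first part of (6.3). The same calculation with $M_S$ gives the second part. ∎

The next lemma transfers these bounds to the bottom of the $L^2$-spectrum.

**Lemma 6.3.** *Let $T$ be of class $\mathcal K$, and suppose that $\|Tv\|_s\ge\lambda'\|v\|_s$ for all $v\in L^\infty$. Then $|\gamma(T)|\ge\lambda'$.*

*Proof.* Suppose that $|\gamma(T)|<\lambda'$, and take $\tau<\gamma(T)$ with $|\tau|<\lambda'$. The operator $U=(T-\tau)^{-1}$ exists in $L^2$. It preserves $L^\infty$, by Lemma 4.1 with $S=\emptyset$, $\mu=0$ and $d=0$. Hence
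$$\|Ue\|_s\le(\lambda'-|\tau|)^{-1}\|e\|_s,\qquad e\in L^\infty.$$
Since $U$ is symmetric, this bound holds in both $L^1$ and $L^\infty$. Apply the Riesz–Thorin theorem to the scalar operators $g\mapsto\langle\eta',U(g\eta)\rangle$, where $\eta,\eta'$ are arbitrary progressive unit vectors. It gives the same bound for $U$ in $L^2$. But the norm of $U$ in $L^2$ is $(\gamma(T)-\tau)^{-1}$, which tends to infinity as $\tau\uparrow\gamma(T)$. ∎

For $J\subset S\subset I$, the function $k\mapsto\gamma(Q_{S,k})$ is continuous on $[2L,\infty)$, and it avoids $(-\lambda,\lambda)$ by Lemmas 6.2 and 6.3. In view of Lemma 3.1,
$$Q\ge0\text{ on }\ker1_SC\ \Longrightarrow\ \gamma(Q_{S,2L})\ge\lambda.\tag{6.5}$$
The same argument for the least eigenvalue of $M_{S,k}$ shows that, a.e.,
$$Q_{22}\ge0\text{ on }\ker1_S\Theta\ \Longrightarrow\ M_{S,2L}\ge\lambda.\tag{6.6}$$

The spectral gap allows us to propagate positivity backward in time.

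**Lemma 6.4.** *Let $T_t$, $t\in[0,1]$, be of class $\mathcal K$ with a common constant $\kappa$. Suppose that their pointwise parts are at least $\lambda'>0$, that $|\gamma(T_t)|\ge\lambda'$, and that*
$$(v,T_{t'}v)\ge(v,T_tv)-\kappa(t-t')\|v\|_2^2\quad\text{if }t'<t\text{ and }v=0\text{ on }[t',t).$$
*If $\gamma(T_1)>0$, then $\gamma(T_0)\ge\lambda'$.*

*Proof.* Suppose that $\gamma(T_t)\ge\lambda'$, and let $t'=t-\varepsilon$. Write $T_{t'}=M+K$ and $v=v'+v''$ with $v''=1_{[t',t)}v$. By (2.6),
$$(v,T_{t'}v)=(v',T_{t'}v')+(v'',Mv'')+(2v'+v'',Kv'')\ge(\lambda'-\kappa\varepsilon-3\kappa\sqrt\varepsilon)\|v\|_2^2.$$
For $\varepsilon$ below a threshold independent of $t$, we get $\gamma(T_{t'})>0$, and hence $\gamma(T_{t'})\ge\lambda'$. Finitely many steps lead from $t=1$ to $t=0$. ∎

**Proposition 6.5.** *Condition (A2) holds provided that*
$$(v,Qv)\ge0\quad\text{for all }v\in\ker1_IC.\tag{6.7}$$

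*Proof.* By (6.5) and (2.7), $Q\ge\lambda$ on $\ker1_IC$, and $Q_{22}\ge0$ on $\ker1_I\Theta$. We claim that
$$Q_{22}\ge0\quad\text{on }\ker1_J\Theta\quad\text{a.e.}\tag{6.8}$$

Suppose not, and remove the indices of $I\setminus J$ one at a time. We find a progressive set $D$ of positive measure and constant sets $S$ and $S'=S\cup\{i\}$, lying between $J$ and $I$ on $D$, such that on $D$ the form $Q_{22}$ is nonnegative on $\ker1_{S'}\Theta$ but not on $\ker1_S\Theta$. We may shrink $D$ so that it lies in a time interval of arbitrarily small length $\varepsilon$. Outside $D$ put $S=S'=I$.

On $D$ define $\bar z=(\bar v,\bar\mu)$, with $|\bar z|=1$ and $\bar\mu=1_{S'}\bar\mu$, by
$$Q_{22}\bar v+\Theta^*\bar\mu=0,\qquad1_S\Theta\bar v=0,\qquad(\Theta\bar v)^i>0.$$
It is unique and progressive because $M_{S'}$ is invertible. Put $\bar z=0$ outside $D$. The vector $\bar v$ spans a $Q_{22}$-orthogonal complement of $\ker1_{S'}\Theta$ in $\ker1_S\Theta$. Hence $\langle\bar v,Q_{22}\bar v\rangle=-\bar\mu^i(\Theta\bar v)^i$ is negative, that is, $\bar\mu^i>0$ on $D$. Write $\mathcal A=M+K$.

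In case (S3), take $z=(0,\bar\mu)$ and $z'=(-\bar v,0)$. They solve (6.1) for
$$\delta=(\Theta^*\bar\mu,0)+Kz,\qquad\delta'=(\Theta^*\bar\mu,0)+Kz'.$$
We have $z-z'=\bar z$ and $\|\delta-\delta'\|_\infty\le c\varepsilon$. For small $\varepsilon$ this contradicts Lemma 6.1(b).

In case (S2), let $z=(v,\mu)$ solve (6.1) for $\delta=-\bar z$, with $\|z\|_\infty\le L$. Then $\mathcal A_Iz$ is bounded by $c$ and vanishes outside $D$. Apply Lemma 4.1 with $T=Q$, the index set $I$ and the perturbation $\mathcal A_Iz$. It gives $\int_0^1|z|\,dt\le c\sqrt\varepsilon$ almost surely, so that $\|Kz\|_\infty\le c\sqrt\varepsilon$. On $D$, the inequalities $(Cv)^i\le d^i$ and $\mu^i\ge0$ imply
$$\langle\mathcal Az,\bar z\rangle\le\langle\delta,\bar z\rangle=-1,\qquad\langle Mz,\bar z\rangle=\mu^i(\Theta\bar v)^i\ge0.$$
Thus $|Kz|\ge1$ on $D$, again a contradiction. This proves (6.8).

Now let $S_t$ equal $I$ on $[0,t)$ and $J$ on $[t,1]$, and put $T_t=Q_{S_t,2L}$. By (6.6) and (6.8), the pointwise parts of $T_t$ are at least $\lambda$. By Lemmas 6.2 and 6.3, $|\gamma(T_t)|\ge\lambda$, and by (6.5), $\gamma(T_1)>0$. If $v=0$ on $[t',t)$, then $Cv=\Upsilon y$ there, and so
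$$(v,T_tv)-(v,T_{t'}v)\le2L\|1_{[t',t)}\Upsilon y\|_2^2\le c(t-t')\|v\|_2^2.$$
Lemma 6.4 gives $\gamma(Q_{J,2L})\ge\lambda$, which implies (A2). ∎

**Lemma 6.6.** *If $u_0$ is a local minimizer of $(\mathrm O)_0$, then (6.7) holds.*

*Proof.* Let $v\in\ker1_IC$ be bounded. By (3.1) and the implicit function theorem in $L^\infty$, there are $g_\tau=1_Ig_\tau=o(\tau)$ such that $u_\tau=u_0+\tau v+Rg_\tau$ satisfies $1_I\theta[u_\tau]=1_I\theta_0$. For small $\tau$ this control is feasible, and (2.11) gives
$$0\le F(u_\tau,0)-F(u_0,0)=\tfrac12\tau^2(v,Qv)+o(\tau^2).$$
Bounded elements are dense in $\ker1_IC$, since the projection $v\mapsto v-R1_ICv$ preserves $L^\infty$. ∎

*Bibliographical note.* Moving to a nearby point with a prescribed pattern of active constraints is the method of [8, 13]. Lemma 6.3 replaces the Fredholm argument of [13, Lemma 9.7]. The proof of (6.8) is a localized form of the coherent orientation argument of [15, 9].

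## 7. Stability as a sufficient condition of optimality

Optimality was used above only to obtain (6.7). We now show when the flow of information provides (6.7) by itself. We keep only the pointwise *weak Legendre–Clebsch condition*:

(LC) $Q_{22}\ge0$ on $\ker1_{I_0}\Theta$ a.e.

Under (A1), this is the second order necessary condition for $u_0(t)$ to minimize $\varphi+\langle p_0,f\rangle$ subject to $\theta\le0$. So, by Lemma 6.2, (LC) holds for any stable extremal satisfying Pontryagin's minimum condition.

**Definition 7.1.** The filtration is *$\varepsilon$-diffuse* if for each $t\in(\varepsilon,1]$ there is a finite partition of $\Omega$ into events $\Gamma_j\in\mathfrak F_t$ with $\mathbb P(\Gamma_j\mid\mathfrak F_{t-\varepsilon})\le\varepsilon$ almost surely. It is *diffuse* if it is $\varepsilon$-diffuse for every $\varepsilon>0$.

If there is an $(\mathfrak F_t)$-Brownian motion, the filtration is diffuse. The binary tree generated by fair coin tosses at the times $j/N$ is $\varepsilon$-diffuse as soon as $2^{-\lfloor\varepsilon N\rfloor}\le\varepsilon$.

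**Proposition 7.2.** *Assume (LC) and either (S2) or (S3). If the filtration is diffuse, then (6.7) holds. In case (S3) it suffices that the filtration be $\varepsilon$-diffuse for one sufficiently small $\varepsilon$, the threshold depending only on the dimensions and the constants in (II) and (S3).*

*Proof.* We keep $\alpha,L,\lambda,s$ from Section 6. Let $T=Q_{I,2L}=M+K$. By (LC) and (6.6), $M\ge\lambda$. Denote multiplication by $1_{[t,1]}$ by $\Pi_t$. We show that the bound (6.3) is inherited by the problem starting at any time $t$:
$$\|\Pi_tTv\|_s\ge\frac\lambda2\|v\|_s\quad\text{for all }v=\Pi_tv\in L^\infty.\tag{7.1}$$

We may assume that $t>0$ and $\|v\|_\infty=1$. Put $t'=\max\{t-\varepsilon,0\}$. Take the partition $\{\Gamma_j\}$ from Definition 7.1, or the trivial partition if $t\le\varepsilon$, and let $v_j=1_{\Gamma_j}v$. By (2.8) and (2.5),
$$Tv_j=1_{\Gamma_j}Tv\ \text{ on }[t,1],\qquad|Tv_j(\tau)|\le c\,\mathbb P(\Gamma_j\mid\mathfrak F_\tau)\le c\varepsilon\ \text{ for }\tau<t'.\tag{7.2}$$

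Let $s=\infty$. Choose $j$ with $\|v_j\|_\infty=1$, and put
$$w=v_j+w',\qquad w'=-1_{[t',t)}M^{-1}Kv_j.$$
Then $\|w\|_\infty\ge1$, and $\|Kw'\|_\infty\le c\varepsilon$ by (2.6). On $[t',t)$ we have $Tw=Kw'$, and elsewhere $Tw=Tv_j+Kw'$. By (6.3) and (7.2),
$$\lambda\le\|Tw\|_\infty\le\|\Pi_tTv\|_\infty+c\varepsilon.$$
This proves (7.1) as soon as $c\varepsilon\le\lambda/2$.

Let $s=1$, and take $\varepsilon<t$. For $w=\sum\pm v_j$ we have $|w|=|v|$. Moreover, $|Tw|=|Tv|$ on $[t,1]$, and $|Tw|\le c$ on $[t',t)$. The average of $\|1_{[0,t')}Tw\|_2^2$ over all choices of signs is
$$\sum_j\|1_{[0,t')}Tv_j\|_2^2\le c\,\mathbb E\int_0^{t'}\sum_j\mathbb P(\Gamma_j\mid\mathfrak F_\tau)^2d\tau\le c\varepsilon.$$
For a suitable choice of signs, therefore,
$$\lambda\|v\|_1\le\|Tw\|_1\le\|\Pi_tTv\|_1+c\sqrt\varepsilon.$$
Letting $\varepsilon\to0$, we obtain (7.1).

Now put $T_t=\Pi_tT\Pi_t+\lambda(1-\Pi_t)$. These operators are of class $\mathcal K$ with a common constant, and their pointwise parts are at least $\lambda$. By (7.1) and Lemma 6.3, $|\gamma(T_t)|\ge\lambda/2$. The quadratic forms of $T_{t_1}$ and $T_{t_2}$ agree on processes vanishing on $[t_1,t_2)$, and $T_1$ is $\lambda$ times the identity. Lemma 6.4 gives $\gamma(T)\ge\lambda/2$, and (6.7) follows. ∎

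The assumption on the filtration is exact.

**Proposition 7.3.** *If the filtration is not diffuse, there is a scalar linear-quadratic problem satisfying (I), (II) and (S1), with $Q_{22}=1$, whose reference extremal is not a local minimizer.*

*Proof.* There are $t'<t$ such that $\mathfrak F_t$ contains no atomless $\sigma$-algebra independent of $\mathfrak F_{t'}$. By [5, Theorems 1 and 2], there is then $\Gamma\in\mathfrak F_t$ with $\mathbb P(\Gamma)>0$ such that every $\mathfrak F_t$-measurable $\Gamma'\subset\Gamma$ satisfies
$$\mathbb P(\Gamma'\mid\mathfrak F_{t'})\in\{0,\ \mathbb P(\Gamma\mid\mathfrak F_{t'})\}\quad\text{almost surely}.$$
It follows that $\Gamma'=\Gamma\cap\{\mathbb P(\Gamma'\mid\mathfrak F_{t'})>0\}$ up to a null set. Hence every $\mathfrak F_t$-measurable variable agrees on $\Gamma$ with an $\mathfrak F_{t'}$-measurable one.

Put $\pi(\tau)=1_{[t',t]}(\tau)\,\mathbb P(\Gamma\mid\mathfrak F_\tau)$ and $Y=\int_0^1\pi\,d\tau$. Then $Y>0$ almost surely on $\Gamma$. Intersecting $\Gamma$ with an event of $\mathfrak F_{t'}$ does not change $Y$ on the intersection. So we may assume that $Y\ge y_0$ on $\Gamma$ for a constant $y_0>0$. Consider
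$$\dot x=1_{[t',t]}u,\quad x(0)=0,\qquad F(u)=\mathbb E\Big[\frac12\int_0^1u^2d\tau-\frac{1_\Gamma}{y_0}x(1)^2\Big],\qquad\theta\equiv-1,$$
with the reference extremal equal to zero.

For small $\delta$, system (2.4) says that $\nu=0$ and $u=e+2y_0^{-1}X\pi$, where $X$ is $\mathfrak F_{t'}$-measurable and equals $x(1)$ on $\Gamma$. The last requirement is
$$(1-2Y/y_0)\,X=\int_{t'}^te\,d\tau\quad\text{on }\Gamma.$$
Since $|1-2Y/y_0|\ge1$ on $\Gamma$, this has a solution with $|X|\le\|e\|_\infty$, and $X\pi$ is uniquely determined. So $u$ is a bounded linear function of $e$, and (S1) holds. On the other hand,
$$F(\pi)=\mathbb E\big[1_\Gamma Y(\tfrac12-Y/y_0)\big]<0.$$
As $F$ is a quadratic form, zero is not a local minimizer. ∎

*Bibliographical note.* Moving the initial time until positivity is lost is Jacobi's classical device. The new point is (7.1): stability of the whole problem already contains the stability of every problem that starts later.

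## 8. Conclusion

Theorems 5.1 and 5.2, Lemmas 6.2 and 6.6, and Propositions 6.5, 7.2 and 7.3 together give the principal result.

**Theorem 8.1.** *Let (I) and (II) hold.*

(a) *For every filtration, (A1) and (A2) imply (S1). They also imply that $(\mathrm O)_h$ has a locally unique solution and multiplier, which satisfy the Lipschitz estimate (5.1) and the growth condition (5.2) with constants independent of the filtration, and which are Bouligand differentiable at $h=0$ in $L^s$, $2\le s<\infty$.*

(b) *If $u_0$ is a local minimizer of $(\mathrm O)_0$, then*
$$\text{(A1) and (A2)}\iff\text{(S1)}\iff\text{(S2)}\iff\text{(S3)}.\tag{8.1}$$

(c) *If the filtration is diffuse, then (8.1) holds for every reference extremal satisfying (LC). Each of the properties in (8.1) then implies that $u_0$ is a strict local minimizer with quadratic growth.*

(d) *If the filtration is not diffuse, there is a problem for which (LC) and (S1) hold but $u_0$ is not a local minimizer.*

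The theorem also gives a new meaning to the deterministic conditions of [13].

**Corollary 8.2.** *Let the data and the reference extremal be deterministic and satisfy (I), (II) and (LC). The following are equivalent:*

(i) *the deterministic linear independence and coercivity conditions hold;*

(ii) *(S1) holds for perturbations adapted to any filtration, with common constants;*

(iii) *(S2) or (S3) holds for perturbations adapted to a Brownian filtration;*

(iv) *(S3) holds on the binary trees with steps $1/N$, with constants independent of $N$.*

*Proof.* For deterministic data, $(v,Qv)$ is the expectation of the deterministic quadratic form, and the constraint $1_JCv=0$ is imposed path by path. Hence (A1) and (A2) do not depend on the filtration. By Theorem 8.1(a), (i) implies (ii), which contains (iii) and (iv). Each of these implies (i), by Lemma 6.2 and Propositions 7.2 and 6.5. ∎

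In particular, for a deterministic extremal that satisfies (LC) but is not a local minimizer, the stability constants must degenerate as the scenario tree is refined.

Three examples show the role of the remaining assumptions. In the first two, $f=0$, $\psi=0$ and $\theta=-1$.

* For $\varphi=-u^2/2$, property (S1) holds at a maximizer. So (LC) cannot be omitted in (c).
* For $\varphi=|u|^3/3$, the estimate in (S3) holds with $\vartheta=1/2$, while (A2) fails. So the bound $\vartheta>1/2$ in (8.1) is sharp.
* Let $dx=u\,dt+x\,dW$ and $x(0)=h$, where $W$ is a Brownian motion. The strongly convex cost $\mathbb E[\int_0^1u^2dt+x(1)^2]$ equals $h^2+\mathbb E\int_0^1(u+x)^2dt$. The optimal control is therefore $u_h(t)=-h\exp(W(t)-3t/2)$, which is unbounded for $h\ne0$. So part (a) does not extend to multiplicative noise.

Some questions remain open. We do not know whether, in a diffuse filtration, (LC) and an a priori estimate with an arbitrary modulus of continuity already imply local optimality. Endpoint constraints and pure state constraints have not been treated. For them, the restriction of a feasible variation to $[t,1]\times\Gamma$ need not be correctable by the operator $R$, and Lemma 4.1 requires a new argument.

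## References

[1] J. Backhoff and F. J. Silva, *Sensitivity results in stochastic optimal control: a Lagrangian perspective*, ESAIM Control Optim. Calc. Var. 23 (2017), 39–70.

[2] J. F. Bonnans and F. J. Silva, *First and second order necessary conditions for stochastic optimal control problems*, Appl. Math. Optim. 65 (2012), 403–439.

[3] J. F. Bonnans and A. Sulem, *Pseudopower expansion of solutions of generalized equations and constrained optimization problems*, Math. Program. 70 (1995), 123–148.

[4] F. Delarue, *On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case*, Stochastic Process. Appl. 99 (2002), 209–286.

[5] F. Delbaen, *Conditionally atomless extensions of sigma algebras*, arXiv:2003.09254.

[6] A. L. Dontchev and W. W. Hager, *An inverse mapping theorem for set-valued maps*, Proc. Amer. Math. Soc. 121 (1994), 481–489.

[7] A. L. Dontchev, W. W. Hager, A. B. Poore and B. Yang, *Optimality, stability and convergence in nonlinear control*, Appl. Math. Optim. 31 (1995), 297–326.

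[8] A. L. Dontchev and K. Malanowski, *A characterization of Lipschitzian stability in optimal control*, in: Calculus of Variations and Optimal Control, A. Ioffe, S. Reich and I. Shafrir (eds.), Chapman & Hall, Boca Raton, 1999, 62–76.

[9] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. 6 (1996), 1087–1105.

[10] H. Frankowska, H. Zhang and X. Zhang, *First and second order necessary conditions for stochastic optimal controls*, J. Differential Equations 262 (2017), 3689–3736.

[11] E. Gobet and M. Grangereau, *Newton method for stochastic control problems*, SIAM J. Control Optim. 60 (2022), 2996–3025.

[12] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

[13] K. Malanowski, *Stability and sensitivity analysis for optimal control problems with control-state constraints*, Dissertationes Math. 394 (2001).

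[14] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. 5 (1980), 43–62.

[15] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. 17 (1992), 691–714.

[16] J. Sun, J. Xiong and J. Yong, *Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls*, Ann. Appl. Probab. 31 (2021), 460–499.
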